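# Tight Rates for the Transfer of Sharpness Between Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Every proper loss induces a notion of sharpness, and none of these can increase along the layers of a neural network. Training maximizes only one of them. We determine how well it preserves the others. Consider a layer with $M$ states that is optimal for a given proper loss on a task with $k$ classes. We prove that for *every* training loss there is a task on which this layer loses sharpness of order $M^{-(k+1)/(k(k-1))}$ under some bounded proper loss. The log loss and the Brier score never lose more, so they are optimal training losses in the worst case. The exponent lies strictly between the value $1/(k-1)$ given by Pinsker's inequality and the value $2/(k-1)$ for the training loss itself. We also find the exact exponent for every Hölder class of evaluation losses. For strictly proper training losses, the lower bound holds for perfectly calibrated models, and no post-hoc calibration can repair it.

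## 1 Introduction

The risk of a probabilistic classifier splits into a calibration error and a refinement term (Bröcker, 2009). Popordanoska et al. (2024) proposed estimators of both terms for all proper losses. They also expressed sharpness, which is the negative refinement up to a constant, as an f-divergence. Their Theorem 6.2 then gives an information monotonicity for every proper loss: no layer is sharper than the layer before it.

This result provides infinitely many chains of inequalities, while training pushes up the end of only one. A model trained with the log loss is often judged by its accuracy, or by decision costs that were unknown during training. It is therefore natural to ask how far the result can be strengthened. Does maximizing one sharpness preserve all the others equally well? If it does not, would a different training loss do better?

These questions require a limit on capacity, since an unrestricted optimal model loses nothing. We consider a bottleneck layer with $M$ states, as in vector quantization and the agglomerative information bottleneck (Slonim and Tishby, 1999). In this setting we answer both questions up to constant factors.

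**Table 1:** Exponent $\theta$ of the worst-case sharpness loss $M^{-\theta}$ of an $M$-state layer that is optimal for the log loss. In the second and third rows, no other training loss achieves a better rate.

| Evaluation loss | Implied by earlier work | This work |
|---|---|---|
| Log loss | $\theta=\frac{2}{k-1}$ | |
| $\alpha$-Hölder proper losses | $\frac{1+\alpha}{k-1}\le\theta\le\frac{2}{k-1}$ | $\theta=\frac{(k+1)(1+\alpha)}{(k-1)(k+\alpha)}$ |
| Bounded proper losses | $\frac{1}{k-1}\le\theta\le\frac{2}{k-1}$ | $\theta=\frac{k+1}{k(k-1)}$ |
| 0–1 loss | $\theta\ge\frac{1}{k-1}$ | $\theta=\frac{k+1}{k(k-1)}$ |

We make three **contributions**:

1. We prove a lower bound for every proper training loss. The loss need not be smooth, and it may depend on $M$.
2. We prove a matching upper bound for the log loss and the Brier score, with no assumption on the data distribution.
3. We give an explicit task on which the layer that maximizes mutual information loses accuracy at the worst possible rate. Another layer of the same size has a polynomially smaller worst-case gap over bounded losses.

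## 2 Related work

The closest work concerns the joint design of a quantizer and a classifier. Nguyen et al. (2009) and Duchi et al. (2018) characterized when two losses rank all quantizers in the same order. Essentially, their generators must agree up to scaling and affine terms. These results are qualitative. We measure the cost of using an inequivalent loss as the quantizer grows.

For the log loss alone, the rate is known. Kartowsky and Tal (2017) showed that $M$ states lose $\mathcal O(M^{-2/(k-1)})$ mutual information, and Tal (2017) showed that this is tight. Any single bounded loss admits the same upper bound if the layer is tailored to it, by polytope approximation (Dudley, 1974). The matching lower bound for the Brier score is classical (Graf and Luschgy, 2000). Boutoille and Pagès (2026) give high-resolution asymptotics for Bregman divergences.

Guarantees are usually carried from the log loss to other losses by pointwise inequalities, such as Pinsker's or those of Painsky and Wornell (2020). This yields the lower estimates of $\theta$ in Table 1. Van Rooyen and Williamson (2014) relate the worst case over bounded losses to Le Cam's deficiency. Bhatt et al. (2021) show a mismatch in the opposite direction to ours: the most accurate binary quantizer can keep a vanishing fraction of the mutual information.

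Graf et al. (2008) study $L^r$-optimal quantizers of a fixed distribution under an $L^s$ distortion. Our upper bound borrows their idea of testing optimality by inserting one codeword, together with the merging argument of Kartowsky and Tal. The convexity of optimal cells, which we use in the lower bound, is also classical (Burshtein et al., 1992; Banerjee et al., 2005).

## 3 The sharpness gap of a layer

Let $Y$ be a one-hot label with $k\ge2$ classes, let $X$ be the input, and put $\eta=\mathbb E[Y\mid X]$. We write $d=k-1$ and identify a probability vector with its first $d$ coordinates. The Euclidean norm on $\mathbb R^d$ is $|\cdot|$. Throughout, $c$ and $C$ are positive constants that depend only on $k$, and $\asymp$ denotes equality up to such constants.

A **task** is a joint distribution of $(X,Y)$. Every distribution on the simplex is the law of $\eta$ for some task, since we may take $X=\eta$. A **layer with $M$ states** is a variable $Z$ with at most $M$ values that is computed from $X$, possibly with independent randomness.

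A proper loss has a convex generator $F$, its negative Bayes risk. The associated Bregman divergence is
$$D_F(p,q)=F(p)-F(q)-\langle\nabla F(q),p-q\rangle ,$$
where $\nabla F$ is a measurable choice of subgradient. The sharpness of $Z$ is $\operatorname{SHARP}_F(Z)=\mathbb E F(\mathbb E[Y\mid Z])-F(\mathbb EY)$. We study the **sharpness gap**
$$\operatorname{GAP}_F(Z)=\operatorname{SHARP}_F(X)-\operatorname{SHARP}_F(Z)=\mathbb E\,D_F\big(\eta,\mathbb E[Y\mid Z]\big),$$
which is also called the grouping loss (Kull and Flach, 2015). The excess risk of a model $g$ decomposes as
$$\mathcal R_F(g)-\mathcal R_F^*=\operatorname{CE}_F(g)+\operatorname{GAP}_F(g(X)), \tag{1}$$
where $\operatorname{CE}_F(g)=\mathbb E D_F(\mathbb E[Y\mid g(X)],g(X))$ is the proper calibration error.

We write $G$ for the generator of the training loss and $F$ for that of the evaluation loss. A layer is **$G$-optimal** if it minimizes $\operatorname{GAP}_G$ among all layers with $M$ states.

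For $\alpha\in[0,1]$, let $\mathcal F_\alpha$ consist of the convex functions $F:\mathbb R^d\to\mathbb R$ with
$$|\nabla F(p)|\le1,\qquad |\nabla F(p)-\nabla F(q)|\le 2|p-q|^\alpha\quad(p\ne q).$$
Up to scaling, $\mathcal F_0$ contains the generator of every bounded proper loss, because such a generator is a supremum of affine functions with bounded slopes. For $\alpha>0$, the class describes losses that are $\alpha$-Hölder in the prediction. Our results involve the exponent
$$\theta_\alpha=\frac{(k+1)(1+\alpha)}{(k-1)(k+\alpha)}=\frac{d+2}{d}\cdot\frac{1+\alpha}{d+1+\alpha}.$$

## 4 Rates of transfer

We first state the lower bound and then show that two standard losses attain it. The proofs are in Appendices A to C.

### 4.1 A lower bound for every training loss

**Theorem 4.1 (Lower bound).** *There is a constant $c=c(k)>0$ with the following property. For every finite convex function $G$ on the simplex, every $M\ge1$ and every $\alpha\in[0,1]$, there are a task, a $G$-optimal layer $Z$ with $M$ states, and an $F\in\mathcal F_\alpha$ such that*
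$$\operatorname{GAP}_F(Z)\ge c\,M^{-\theta_\alpha}.$$
*The function $F$ depends on the probability of only one class. If $G$ is strictly convex, the task has finitely many inputs, and $Z$ is its only $G$-optimal layer up to relabeling of the states.*

The constant does not depend on $G$. Averaging many losses, or tuning the loss to the size of the layer, therefore cannot improve the rate. Moreover, a one-vs-rest loss already exposes the gap.

The exponent has a simple interpretation. For a smooth $G$, a posterior that is spread over the simplex makes each state worth about $M^{-1-2/d}$ in training loss. Suppose that half of the probability lies instead in a slab of thickness $r$. The slab contains about $r^{1-d}$ cells of diameter $r$, and splitting one of them gains about $r^{d-1}r^2$. Training leaves these cells unsplit if $r^{d+1}\lesssim M^{-1-2/d}$. A decision boundary through the slab then suffers a gap of order $r\asymp M^{-\theta_0}$.

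The main difficulty is that a general $G$ can have singular and strongly direction-dependent curvature. Lemma B.1 handles this through a dichotomy that holds for every strictly convex function.

### 4.2 Optimality of the log loss and the Brier score

**Theorem 4.2 (Upper bound).** *Let $G$ generate the log loss or the Brier score. For every task, every $G$-optimal layer $Z$ with $M$ states and every $\alpha\in[0,1]$,*
$$\sup_{F\in\mathcal F_\alpha}\operatorname{GAP}_F(Z)\le C\,M^{-\theta_\alpha}.$$
*If $\eta$ has a Lebesgue density bounded by $L$, then also*
$$\sup_{F\in\mathcal F_0}\operatorname{GAP}_F(Z)\le C(1+L)\,M^{-2/(k-1)}.$$

Together, the two theorems give
$$\inf_G\ \sup_{\text{tasks}}\ \sup_{Z\ G\text{-optimal}}\ \sup_{F\in\mathcal F_\alpha}\operatorname{GAP}_F(Z)\asymp M^{-\theta_\alpha}.$$

For a target gap $\varepsilon\to0$, a layer trained with the log loss needs about $\frac{k-1}{2}\log_2(1/\varepsilon)$ bits to guarantee that gap for its own loss. To guarantee it for all bounded losses, the layer needs $2k/(k+1)$ times as many bits. The second part of Theorem 4.2 shows that this penalty requires a concentrated posterior.

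## 5 Relationship with information monotonicity and calibration

We now state the consequences for networks.

**Corollary 5.1.** *Let $G$ be strictly convex. Suppose that the network $g=h_l\circ\dots\circ h_1$ minimizes $\mathcal R_G$ among all, possibly randomized, models with at most $M$ distinct outputs.*

1. *Every proper calibration error of $g$ is zero.*
2. *If $G$ generates the log loss or the Brier score, every layer of $g$ satisfies $\operatorname{GAP}_F\le CM^{-\theta_\alpha}$ for all $F\in\mathcal F_\alpha$.*
3. *For the task and the $F$ of Theorem 4.1, every post-hoc map $\psi$ satisfies $\mathcal R_F(\psi\circ g)-\mathcal R_F^*\ge cM^{-\theta_\alpha}$.*

*Proof.* For any layer $Z$, the model $\mathbb E[Y\mid Z]$ is calibrated and has the same gap as $Z$. By (1), we therefore have $\operatorname{CE}_G(g)=0$, and $g(X)$ is a $G$-optimal layer. Strict convexity gives $g(X)=\mathbb E[Y\mid g(X)]$, which proves the first claim.

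By conditional Jensen's inequality, processing a variable cannot decrease its gap. The other two claims now follow from Theorems 4.2 and 4.1 and from (1). ∎

An estimate of the calibration error thus cannot reveal this deficit. It appears only in the refinement term of the loss of interest.

## 6 An explicit example

For the two standard training losses, the worst rate already occurs for accuracy. We defer the construction to Appendix D.

**Proposition 6.1 (Loss of accuracy).** *Let $G$ generate the log loss or the Brier score. For all large $M$ there is a task with finitely many inputs for which the following hold.*

1. *The $G$-optimal layer with $M$ states is unique. Every classifier based on it falls short of the Bayes accuracy by at least $cM^{-(k+1)/(k(k-1))}$.*
2. *Repeatedly merging the cheapest pair of states, as in the agglomerative information bottleneck, returns the same layer.*
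3. *Another layer with $M$ states has $\operatorname{GAP}_F\le CM^{-2/(k-1)}$ for $F=G$ and for all $F\in\mathcal F_0$.*

For two classes, the example is easy to describe. A constant fraction of the probability lies on two inputs with posteriors $\frac12\pm cM^{-3/2}$. The rest is spread evenly over $M-1$ equally spaced posteriors. Maximizing mutual information merges the two frequent inputs, although they require different decisions. This costs accuracy of order $M^{-3/2}$, while merging rare inputs would cost $\mathcal O(M^{-2})$ under every bounded loss.

## 7 Discussion and conclusions

We determined how much sharpness an optimal finite layer keeps for losses on which it was not trained. The log loss and the Brier score transfer better than Pinsker's inequality suggests, and no proper loss has a better worst-case rate. Nevertheless, no training loss protects all bounded losses at the rate that is available for each one separately.

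Our results have limitations. They concern optimal layers at the population level, so they leave out sampling and optimization error. Capacity is measured by the number of states, which does not directly cover real-valued layers of bounded width. The hard tasks depend on $G$ and $M$, and we have not tracked how the constants depend on $k$.

## References

- Banerjee, A., Merugu, S., Dhillon, I., and Ghosh, J. Clustering with Bregman divergences. *JMLR*, 2005.
- Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. Information-distilling quantizers. *IEEE Trans. Inf. Theory*, 2021.
- Boutoille, G. and Pagès, G. Zador theorem for optimal quantization with respect to Bregman divergences. arXiv:2604.02354, 2026.
- Bröcker, J. Reliability, sufficiency, and the decomposition of proper scores. *Q. J. R. Meteorol. Soc.*, 2009.
- Burshtein, D., Della Pietra, V., Kanevsky, D., and Nádas, A. Minimum impurity partitions. *Ann. Statist.*, 1992.
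- Duchi, J., Khosravi, K., and Ruan, F. Multiclass classification, information, divergence and surrogate risk. *Ann. Statist.*, 2018.
- Dudley, R. M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
- Graf, S., Luschgy, H., and Pagès, G. Distortion mismatch in the quantization of probability measures. *ESAIM Probab. Stat.*, 2008.
- Kartowsky, A. and Tal, I. Greedy-merge degrading has optimal power-law. arXiv:1701.02119, 2017.
- Kull, M. and Flach, P. Novel decompositions of proper scoring rules for classification. *ECML PKDD*, 2015.
- Nguyen, X., Wainwright, M., and Jordan, M. On surrogate loss functions and f-divergences. *Ann. Statist.*, 2009.
- Painsky, A. and Wornell, G. Bregman divergence bounds and universality properties of the logarithmic loss. *IEEE Trans. Inf. Theory*, 2020.
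- Popordanoska, T., Gruber, S. G., Tiulpin, A., Buettner, F., and Blaschko, M. B. Consistent and asymptotically unbiased estimation of proper calibration errors. *AISTATS*, 2024.
- Slonim, N. and Tishby, N. Agglomerative information bottleneck. *NeurIPS*, 1999.
- Tal, I. On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory*, 2017.
- van Rooyen, B. and Williamson, R. C. Le Cam meets LeCun: Deficiency and generic feature learning. arXiv:1402.4884, 2014.

## A Optimal splittings

In Appendices A and B, all measures are finite and supported on a fixed compact convex subset of the open simplex. The function $G$ is strictly convex, except in Section B.3.

For a nonzero measure $\nu$ with mass $|\nu|$ and barycenter $b(\nu)$, put
$$J_G(\nu)=\int G\,d\nu-|\nu|\,G(b(\nu)),\qquad J_G(0)=0 .$$
Every affine function $\ell\le G$ satisfies
$$\int(G-\ell)\,d\nu=J_G(\nu)+|\nu|\,(G-\ell)(b(\nu))\ge J_G(\nu). \tag{2}$$
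Equality holds exactly when $\ell$ touches $G$ at $b(\nu)$, in which case we call $\ell$ a tangent at $b(\nu)$. By (2), $J_G$ is nonnegative and superadditive. The same holds for $J_F$ with any convex $F$.

The cost of merging two measures is
$$\Gamma(\nu,\nu')=J_G(\nu+\nu')-J_G(\nu)-J_G(\nu')=J_G\big(|\nu|\delta_{b(\nu)}+|\nu'|\delta_{b(\nu')}\big).$$
For fixed barycenters, it is nondecreasing in both masses. If both masses equal $m$, it equals $m\,S(b(\nu),b(\nu'))$, where
$$S(p,q)=G(p)+G(q)-2G\big(\tfrac{p+q}{2}\big).$$

A *splitting* of $\mu$ is a finite list of nonzero measures $\mu_j$, called parts, that sum to $\mu$. Its cost is $\sum_jJ_G(\mu_j)$. If $\mu$ is the law of $\eta$, layers correspond to splittings through $\mu_j=\mathbb P(\eta\in\cdot\,,Z=j)$, and then $\operatorname{GAP}_F(Z)=\sum_jJ_F(\mu_j)$.

For $\lambda>0$, a splitting is *$\lambda$-optimal* if it minimizes the cost plus $\lambda$ times the number of parts. Such a splitting exists by weak compactness, because $J_G$ is weakly continuous and at most $1+J_G(\mu)/\lambda$ parts need to be considered.

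**Lemma A.1.** *Let $(\mu_j)$ be a $\lambda$-optimal splitting of $\mu$, with barycenters $b_j$ and tangents $\ell_j$ at $b_j$.*

*(a) The part $\mu_j$ is the restriction of $\mu$ to the convex set $U_j=\{\ell_j>\ell_i\text{ for all }i\ne j\}$. In particular, no atom is divided.*

*(b) We have $\Gamma(\mu_i,\mu_j)\ge\lambda$ for $i\ne j$. If $\nu+\nu'\le\mu_j$, then $\Gamma(\nu,\nu')\le2\lambda$.*

*(c) Let $\mathcal I$ be a set of $M$ indices. Consider the task for which the law of $\eta$ is proportional to $\sum_{j\in\mathcal I}(\mu_j+|\mu_j|\delta_{b_j})$. It has a unique $G$-optimal layer $Z$ with $M$ states, and for every convex $F$,*
$$\operatorname{GAP}_F(Z)=\frac{\sum_{j\in\mathcal I}J_F(\mu_j)}{2\sum_{j\in\mathcal I}|\mu_j|}. \tag{3}$$

*Proof.* We start with (b). Merging two parts saves $\lambda$, which gives the first inequality. Replacing $\mu_j$ by $\nu$, $\nu'$ and the remainder adds at most two parts. By superadditivity, it lowers the cost by at least $\Gamma(\nu,\nu')$, which gives the second inequality.

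(a) By (b), the barycenters are distinct, so $b_j\in U_j$ by strict convexity. Suppose that the restriction $\nu$ of $\mu_j$ to $\{\ell_i\ge\ell_j\}$ is nonzero for some $i\ne j$. Move $\nu$ to part $i$. This does not increase the sum of the integrals in (2), taken with the old tangents.

The set $\{\ell_i\ge\ell_j\}$ contains $b(\nu)$ but not $b_j$. Hence $\mu_j-\nu$ is nonzero and has a barycenter different from $b_j$. Inequality (2) is strict for this part, so the cost has decreased, a contradiction.

(c) Put $\sigma=\sum_{\mathcal I}\mu_j$, $\tau=\sum_{\mathcal I}|\mu_j|\delta_{b_j}$ and $V=\sum_{\mathcal I}J_G(\mu_j)$. Every splitting of $\sigma$ into at most $M$ parts costs at least $V$, since otherwise it could be used to improve $(\mu_j)$. The splitting of $\sigma+\tau$ with parts $\mu_j+|\mu_j|\delta_{b_j}$ costs exactly $V$, and after normalization it satisfies (3).

Now take any splitting of $\sigma+\tau$ into at most $M$ parts. Write its parts as $\sigma_i+\tau_i$, with $\sum\sigma_i=\sigma$ and $\sum\tau_i=\tau$. Let $\ell_i'$ be tangents at their barycenters. The cost is
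$$\sum_i\int(G-\ell_i')\,d\sigma_i+\sum_i\int(G-\ell_i')\,d\tau_i\ge V+0 .$$
Equality forces the second sum to vanish. Each of the $M$ points $b_j$ is then the barycenter of a part, so after relabeling we may take $\ell_j'=\ell_j$.

By (a), $V=\int(G-\max_{j\in\mathcal I}\ell_j)\,d(\sigma+\tau)$, and the maximizing index is unique almost everywhere. Equality therefore determines the splitting. ∎

We also use the following identity for a convex function $\phi$ of one variable, where $\phi''$ is a measure:
$$\phi(x+r)+\phi(x-r)-2\phi(x)=\int(r-|y-x|)_+\,\phi''(dy). \tag{4}$$

## B Proof of Theorem 4.1

Fix two closed cubes $A_1,A_2$ of equal volume $v$ in the open simplex, whose projections on the first coordinate are disjoint. They depend only on $k$.

### B.1 A dichotomy for convex functions

The next lemma shows that a cube contains either many points that are expensive to merge, or many short segments whose endpoints are cheap to merge.

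**Lemma B.1.** *There are constants $c_1,C_1>0$, depending only on $k$, such that the following holds for $A\in\{A_1,A_2\}$, $\gamma>0$ and $0<r\le c_1M^{-1/d}$. Suppose that $A$ does not contain $2M$ points with $S\ge\gamma$ for all pairs. Then, for all $z$ in a set of volume at least $c_1$, there is a vector $u$ with $|u|=r$, $z\pm u\in A$ and*
$$S(z+u,z-u)\le C_1\gamma\,r^2M^{2/d}.$$

*Proof.* Put $m=v/(4M)$, and take an $(m\gamma)$-optimal splitting of the Lebesgue measure on $A$. If two parts have mass at most $m$, Lemma A.1(b) gives
$$mS(b_i,b_j)\ge\Gamma(\mu_i,\mu_j)\ge m\gamma .$$
There are thus fewer than $2M$ such parts, and they cover less than half of $A$. By Lemma A.1(a), each other part is the Lebesgue measure on a convex set $U\subseteq A$ of volume greater than $m$. It suffices to find the required points in a fixed fraction of each such $U$.

By John's theorem, a convex body in $\mathbb R^d$ contains an ellipsoid whose $d$-fold dilation contains the body. Hence $U$ contains a box $z_0+\sum_i[-1,1]u_i$, with orthogonal $u_i$, of volume at least $c\operatorname{vol}(U)$. Let $u_1$ be the longest of these vectors, so that $|u_1|\ge cM^{-1/d}$.

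Halve the box across $u_i$. The halves have equal mass at least $cm$ and barycenters $z_0\pm u_i/2$. Lemma A.1(b) gives
$$S(z_0+u_i/2,\,z_0-u_i/2)\le C\gamma\qquad(i=1,\dots,d).$$
Let $\ell$ be a tangent at $z_0$. Then $0\le G-\ell\le C\gamma$ at the points $z_0\pm u_i/2$, and hence on their convex hull. This hull contains the box obtained by shrinking the first one by the factor $1/(2d)$.

Put $R=|u_1|/(2d)$. Along each line parallel to $u_1$ through the smaller box, $G-\ell$ is a convex function $\phi:[-R,R]\to[0,C\gamma]$. Its slopes on $[-R/2,R/2]$ are at most $C\gamma/R$ in absolute value. For small $c_1$ we have $r\le R/4$, and (4) gives
$$\frac{2}{R}\int_{-R/4}^{R/4}\big[\phi(x+r)+\phi(x-r)-2\phi(x)\big]dx\le\frac{C\gamma r^2}{R^2}\le C\gamma r^2M^{2/d}.$$
By Markov's inequality, the integrand is at most twice this bound on half of $[-R/4,R/4]$. We take $u=ru_1/|u_1|$ and integrate over the lines. ∎

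### B.2 Strictly convex training losses

**Step 1: light and heavy atoms.** For $2M$ points in $A_i$, consider the minimum of $S$ over all pairs, and let $\gamma_i$ be its largest possible value. It is attained and positive. Name the cubes so that $\gamma:=\gamma_1\ge\gamma_2$. Place *light* atoms of mass $1/M$ at $2M$ points of $A_1$ that attain $\gamma$.

For a small constant $\epsilon=\epsilon(k)$, set
$$r=\epsilon M^{-\frac{d+2}{d(d+1+\alpha)}}\le\epsilon M^{-1/d},\qquad w=\frac{1}{8C_1r^2M^{1+2/d}},\qquad\lambda=\frac{\gamma}{3M}.$$
Apply Lemma B.1 to $A_2$ with $2\gamma$ in place of $\gamma$. Let $T$ be a maximal $3r$-separated subset of the resulting set. A volume comparison gives $|T|\asymp r^{-d}$, with constants independent of $\epsilon$.

For each $z\in T$, place two *heavy* atoms of mass $w$, called twins, at the points $z\pm u$. All heavy atoms are at least $r$ apart. We fix $\epsilon$ small enough that $|T|\ge2M$, that $w\ge1/M$, and that both cubes lie in $[r,1-r]^d$. Our choices give
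$$r^{1+\alpha}\asymp M^{-\theta_\alpha},\qquad w|T|\asymp r^{\alpha-1}. \tag{5}$$

Take a $\lambda$-optimal splitting $(\mu_j)$ of the sum of all these atoms. Merging two light atoms costs at least $\gamma/M>2\lambda$, while merging twins costs at most $\gamma/(4M)<\lambda$. Lemma A.1 therefore shows that:

- no part contains two light atoms;
- two twins cannot both be parts on their own.

Call a part *mixed* if it contains both a light and a heavy atom. By (3) and (5), it suffices to find $F\in\mathcal F_\alpha$ and a set $\mathcal I$ of $M$ parts with
$$\sum_{j\in\mathcal I}J_F(\mu_j)\ge c\,r^{1+\alpha}\sum_{j\in\mathcal I}|\mu_j|. \tag{6}$$

**Step 2: at least $M$ mixed parts.** Let $\mathcal I$ consist of $M$ mixed parts. Take $F(p)=p_1^2/2$ for $p_1\in[0,1]$, continued by its tangents at the endpoints. This function lies in $\mathcal F_\alpha$.

The cubes are separated in the first coordinate, and $w\ge1/M$. Superadditivity gives $J_F(\mu_j)\ge c/M$ for each mixed part. The left side of (6) is thus at least $c$, while the total mass is at most $1+2w|T|\le Cr^{\alpha-1}$. Since $r^{1-\alpha}\ge r^{1+\alpha}$, inequality (6) follows.

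**Step 3: fewer than $M$ mixed parts.** In this case, more than $M$ parts consist of a single light atom. Call a part *crowded* if it contains at least two heavy atoms.

If neither of two twins lies in a crowded part, then one of them is the only heavy atom of a mixed part. This happens for fewer than $M\le|T|/2$ pairs of twins. The crowded parts therefore have total mass at least $w|T|/2$.

Let $\nu_j$ be the heavy portion of a crowded part. Then $|\mu_j|\le2|\nu_j|$. At most one atom of $\nu_j$ is closer than $r/2$ to $b(\nu_j)$, so the mean distance to $b(\nu_j)$ is at least $r/4$. Put $\rho=r/(16d)$. For some coordinate $i=i(j)$, we obtain
$$\int|p_i-b(\nu_j)_i|\,d\nu_j\ge4\rho\,|\nu_j|. \tag{7}$$

We choose $F$ at random. Draw $i\in\{1,\dots,d\}$ and $\xi\in[0,\rho^\alpha]$ independently and uniformly, and let
$$E=[0,1]\cap\bigcup_{n\in\mathbb Z}\,[\xi+n\rho^\alpha,\ \xi+n\rho^\alpha+\rho].$$
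Put $F(p)=\phi(p_i)$, where $\phi(0)=\phi'(0)=0$ and $\phi''=\frac12\rho^{\alpha-1}\mathbf 1_E$. On an interval of length $x\le1$, the derivative $\phi'$ increases by at most
$$\tfrac12\min\{x\rho^{\alpha-1},\ \rho^\alpha+x\}\le x^\alpha .$$
Since $\phi'$ is constant on each side of $[0,1]$, we have $F\in\mathcal F_\alpha$.

Say that a crowded part is *hit* if $i=i(j)$ and $b(\nu_j)_i\in E$. This has probability $\rho^{1-\alpha}/d$. In that case $b(\nu_j)_i$ lies in an interval $I\subseteq E$ of length $\rho$, and the function
$$x\mapsto\phi(x)-\tfrac14\rho^{\alpha-1}\int_I|x-y|\,dy$$
is convex. For each $y\in I$, inequality (7) gives
$$\int|p_i-y|\,d\nu_j-|\nu_j|\,|b(\nu_j)_i-y|\ge2\rho\,|\nu_j| .$$
Consequently, every part that is hit satisfies
$$J_F(\mu_j)\ge J_F(\nu_j)\ge\tfrac12\rho^{1+\alpha}|\nu_j|\ge\tfrac14\rho^{1+\alpha}|\mu_j|.$$

By (5), the expected total mass of the parts that are hit is at least $\rho^{1-\alpha}w|T|/(2d)\ge c$. Fix $(i,\xi)$ for which this mass is at least $c$.

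If $M$ or more parts are hit, let $\mathcal I$ consist of $M$ of them. Otherwise, take all of them and complete $\mathcal I$ with single light atoms, which adds mass at most $1$. In both cases (6) holds. ∎

### B.3 General convex training losses

Apply Section B.2 to $G_n=G+|p|^2/n$. This gives probability measures $\mu^n$, optimal splittings $(\mu_j^n)_{j\le M}$ and functions $F_n$. Along a subsequence, each $\mu^n_j$ converges weakly to a measure $\mu_j$, and $F_n$ converges uniformly on the simplex to one of the functions $F$ constructed above. Hence $\sum_jJ_F(\mu_j)\ge cM^{-\theta_\alpha}$.

It remains to show that $(\mu_j)$ is $G$-optimal for $\mu=\sum_j\mu_j$. Take a competing splitting of $\mu$ into at most $M$ parts, with tangents $\ell_i\le G\le G_n$ at its barycenters. Splitting $\mu^n$ according to the largest $\ell_i$ and using (2), we get
$$\sum_jJ_{G_n}(\mu_j^n)\le\int(G_n-\max_i\ell_i)\,d\mu^n .$$
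In the limit, $\sum_jJ_G(\mu_j)\le\int(G-\max_i\ell_i)\,d\mu$. The right side is at most the cost of the competitor. ∎

## C Proof of Theorem 4.2

Write $D=D_G$. For both losses we have $|p-q|^2\le CD(p,q)$, which for the log loss follows from Pinsker's inequality.

### C.1 A covering of the simplex

**Lemma C.1.** *For each $t\in(0,1]$, the simplex has a partition into at most $Ct^{-d}$ Borel sets $Q$ of volume at most $Ct^d$, with the following properties.*

*(a) For each $Q$ there is a point $z_Q$ of the simplex such that $D(p,z_Q)\le t^2/2$ for all $p\in Q$.*

*(b) For $F\in\mathcal F_0$, put $\omega_Q=\sup\{D_F(p,q):p\in Q,\ D(p,q)\le4t^2\}$. Then $\sum_Q\omega_Q\le Ct^{2-d}$.*

*Proof.* We begin with the log loss. We use the standard bound $\sum_{i\le k}(\sqrt{p_i}-\sqrt{q_i})^2\le D(p,q)$. In addition, if $u_i\ge p_i$ and $u_i>0$ for all $i\le k$, then $\log x\le x-1$ gives
$$D\Big(p,\frac{u}{\sum_iu_i}\Big)\le\sum_{i\le k}\frac{(u_i-p_i)^2}{u_i}\le4\sum_{i\le k}(\sqrt{u_i}-\sqrt{p_i})^2. \tag{8}$$

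Divide the simplex according to the largest coordinate. It suffices to treat the region where $p_k$ is largest, because permuting the classes changes Lipschitz constants only by a factor depending on $k$.

Let $h=\epsilon t$ for a small constant $\epsilon$. For $m\in\{0,\dots,\lfloor1/h\rfloor\}^d$, let $Q_m$ be the part of the region where
$$hm_i\le\sqrt{p_i}<h(m_i+1)\qquad(i\le d).$$
We discard empty sets. On $Q_m$, each $p_i$ with $i\le d$ varies by at most $2h$, so the bounds on number and volume hold. Since $p_k\ge1/k$, the value $\sqrt{p_k}$ varies by at most $Ch$. For small $\epsilon$, part (a) follows from (8) with $u_i=h^2(m_i+1)^2$ for $i\le d$ and $u_k=\sup_{Q_m}p_k$.

For (b), put $x_i=h^2m_i^2$. If $p\in Q_m$ and $D(p,q)\le4t^2$, then $|\sqrt{q_i}-hm_i|\le Ch$. The $i$-th coordinates of $p$, $q$ and $2q-p$ are therefore within $Ch^2(m_i+1)$ of $x_i$.

Set $s_i=C_2h^2(m_i+1)$. For a large constant $C_2$, these three points lie in the convex hull of the points $x\pm s_ie_i$, where the $e_i$ are the unit coordinate vectors. On this hull, $F$ exceeds its tangent at $x$ by at most
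$$\Omega_m=\sum_{i\le d}\big[F(x+s_ie_i)+F(x-s_ie_i)-2F(x)\big].$$
It follows that
$$D_F(p,q)\le D_F(p,q)+D_F(2q-p,q)=F(p)+F(2q-p)-2F(q)\le2\Omega_m .$$

Now fix $i$ and all indices other than $m_i$. Let $\phi$ be the restriction of $F$ to the corresponding line, so that $\phi''$ has total mass at most $2$. By (4), the $i$-th term of $\Omega_m$ is at most $s_i\,\phi''([x_i-s_i,x_i+s_i])$, and $s_i\le Ch$.

If the intervals for two values $n<n'$ of $m_i$ meet, then $n'^2-n^2\le C_2(n+n'+2)$, so $n'-n\le3C_2$. The intervals thus have bounded overlap, and the sum over $m_i$ is at most $Ch$. There are at most $Ch^{1-d}$ lines, which proves (b).

For the Brier score, $D(p,q)\asymp|p-q|^2$. Take $Q_m=\{hm_i\le p_i<h(m_i+1),\ i\le d\}$ and any $z_{Q_m}\in Q_m$. The same argument applies with $x=hm$ and $s_i=C_2h$. ∎

### C.2 The exchange argument

Since $\operatorname{GAP}_F\le C$, we may assume that $M$ is large.

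**Step 1: freeing a state.** We claim that some function $Z'$ of $Z$ has at most $M-1$ states and satisfies
$$\operatorname{GAP}_G(Z')\le\operatorname{GAP}_G(Z)+\lambda,\qquad\lambda=CM^{-1-2/d}. \tag{9}$$
If $Z$ uses fewer than $M$ states, take $Z'=Z$. Otherwise, at least $M/2$ states have probability at most $2/M$. Apply Lemma C.1 with $t=CM^{-1/d}$, chosen so that there are fewer than $M/2$ sets.

Two of these states have their posteriors $b,b'$ in the same set $Q$. The mean minimizes the expected Bregman divergence, so merging them increases the gap by at most
$$\frac2M\big(D(b,z_Q)+D(b',z_Q)\big)\le\frac{2t^2}M .$$
This proves (9).

**Step 2: using the free state.** Put $q=\mathbb E[Y\mid Z']$. For $t\le1$ and a set $Q$ from Lemma C.1, consider the event
$$E=\{\eta\in Q,\ D(\eta,q)>t^2\}.$$
Define a layer that takes a new state on $E$ and equals $Z'$ elsewhere. It has at most $M$ states, and its $G$-gap is at most
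$$\mathbb E\big[D(\eta,q)\mathbf 1_{E^c}+D(\eta,z_Q)\mathbf 1_E\big]\le\operatorname{GAP}_G(Z')-\tfrac{t^2}{2}\,\mathbb P(E).$$
The optimality of $Z$ and (9) give
$$\mathbb P\big(\eta\in Q,\ D(\eta,q)>t^2\big)\le2\lambda/t^2. \tag{10}$$

**Step 3: summing over scales.** Let $F\in\mathcal F_\alpha$ and $W=D_F(\eta,q)$. Since $Z'$ is a function of $Z$, we have $\operatorname{GAP}_F(Z)\le\operatorname{GAP}_F(Z')=\mathbb EW$. By (10) and Lemma C.1(b),
$$\mathbb E\big[W;\ t^2<D(\eta,q)\le4t^2\big]\le\frac{2\lambda}{t^2}\sum_Q\omega_Q\le C\lambda t^{-d}. \tag{11}$$
The event $D(\eta,q)>1$ contributes at most $C\lambda$, by (10) with $t=1$ and the bound $W\le C$. On the event $D(\eta,q)\le\tau^2$, we have
$$W\le\langle\nabla F(\eta)-\nabla F(q),\eta-q\rangle\le2|\eta-q|^{1+\alpha}\le C\tau^{1+\alpha}.$$
For dyadic $\tau\le1$, summing (11) over dyadic $t\in[\tau,1)$ yields
$$\operatorname{GAP}_F(Z)\le C\big(\tau^{1+\alpha}+\lambda\tau^{-d}\big).$$
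The choice $\tau\asymp\lambda^{1/(d+1+\alpha)}$ gives $CM^{-\theta_\alpha}$.

Finally, suppose that $\eta$ has a density bounded by $L$. Then $\mathbb P(\eta\in Q)\le CLt^d$, so the left side of (11) is also at most $CLt^2$. We use this bound for $t<\tau$, and note that $W=0$ when $D(\eta,q)=0$. This gives $\operatorname{GAP}_F(Z)\le C(L\tau^2+\lambda\tau^{-d})$. The choice $\tau\asymp M^{-1/d}$ proves the second claim. ∎

## D Proof of Proposition 6.1

Let $H=\{p_1=p_2\}$, with unit normal $e$. Fix a closed ball $B$ in the open simplex, centered on $H$, on which $\max_ip_i=\max\{p_1,p_2\}$. On $B$, the function $G$ is Lipschitz and $S(p,q)\asymp|p-q|^2$. Put
$$a=M^{-1/d},\qquad s=M^{-\theta_0},\qquad N=\lceil s^{1-d}\rceil .$$
Then $N=o(M)$ and $s^2/N\le s^{d+1}=a^2/M$.

Choose $N$ points $z\in H$, pairwise at least $cs$ apart, in the ball with the same center as $B$ and half its radius. Place twins of mass $1/N$ at $z\pm\epsilon se$, for a small constant $\epsilon$.

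Next, fix a cube in $B$ at positive distance from $H$. It contains a cubic grid of $\lceil M^{1/d}\rceil^d$ points with spacing $ca$. Place light atoms of mass $1/M$ at the first $M-N$ grid points in lexicographic order. The total mass lies between $2$ and $3$, and normalizing it defines the task.

**Claim 1.** Merging two atoms that are not twins costs at least $c_3s^2/N$, where $c_3>0$ does not depend on $\epsilon$. Put $\lambda=c_3s^2/(3N)$. Merging twins costs at most $C\epsilon^2s^2/N$, which is less than $\lambda$ for small $\epsilon$.

By Lemma A.1(a) and (b), the only $\lambda$-optimal splitting joins each pair of twins and leaves each light atom alone. It has exactly $M$ parts. Every other splitting with at most $M$ parts therefore has a strictly larger cost.

The Bayes accuracy lost by a layer is its gap for $F(p)=\max_ip_i$. On $B$, this function equals $\frac12|p_1-p_2|$ plus an affine function. Each pair of twins contributes at least $c\epsilon s/N$, so the total is at least $cs$.

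**Claim 2.** A merged pair of twins has mass $2/N$ and barycenter $z$. Merging it with any other state still costs at least $cs^2/N$. For small $\epsilon$, the greedy procedure therefore merges twins in each of its $N$ steps.

**Claim 3.** Give each twin its own state. Merge the light atoms in consecutive pairs along the grid lines in the last coordinate direction. There are at most $CMa$ lines, so for large $M$ this layer has at most $2N+M/2+CMa\le M$ states.

By (4), a merged pair contributes at most $Ca/M$ times the increase in the slope of $F$ between its two points. For $F\in\mathcal F_0$ or $F=G$, these increases sum to at most $C$ along each line. The gap is thus at most $C(Ma)(a/M)=CM^{-2/d}$. ∎
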